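\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mf}[1]{\mathbf{#1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\tr}{Trace}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\AR}{AR}
\DeclareMathOperator{\MR}{MR}

\title{Optimal Control with Unknown Drift:\\ A Short Proof of the Minimax Regret Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Gurevich, Goswami, Fefferman and Rowley on controlling a linear stochastic system whose constant drift is unknown and whose state is seen through noise. The theorem says that the additive regret of the Bayesian strategy ceases to depend on the drift as the Gaussian prior widens, so that the limiting strategy minimizes the worst-case regret. It also says that this regret diverges at least logarithmically as the initial observation period $T_0$ shrinks. The original argument follows the means and covariances of the closed-loop system and is carried out in dimension one. We instead run the Kalman filter as though the drift were zero and complete a square, which turns the regret of any strategy into an estimation error in a linear regression. The theorem follows in every dimension, together with an explicit optimal strategy and the exact rate of divergence, $T_0^{-2}$.
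\end{abstract}

\section{Introduction}

A controller whose plant has just changed must identify the new dynamics while it continues to act. Over a short horizon the price of this learning is a substantial part of the total cost. One would like to know the smallest price that can be guaranteed, and which controller achieves it.

\citet{toy} answered these questions for a perfectly observed particle on a line, pushed by an unknown constant drift. \citet{GGFR} extended the model to several dimensions and to noisy measurements. Their main result, Theorem~5 of that paper, describes the additive regret of the Bayesian strategy in the limit of a very wide Gaussian prior, and leads to the minimax optimality of the limiting strategy. To prove it, they express the costs through nine matrix differential equations for the closed-loop moments, and five more for a controller that knows the drift. They then solve the filter Riccati equation for the pair (state, drift) explicitly, in the scalar case with unit variances. The general case is described as analogous. A separate derivation obtains the limiting strategy from a system of integral equations.

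The present paper proves the full theorem without these computations. The filter that ignores the drift has a residual $\bz$ satisfying
\[
d\bz=M(t)\ba\,dt+\text{white noise},
\]
whatever control is applied. Here $\ba$ is the drift and $M$ is a known matrix. The regret of any strategy is a weighted mean-square error in estimating a known linear function of $\ba$ from $\bz$. The theorem then reduces to two facts about this regression: the Bayes estimate tends to the least-squares estimate as the prior widens, and the information gathered by time $t$ is of order $t^3$ for small $t$.

The ingredients are known; our contribution is to combine them for this problem. Splitting a filter into a bias-free part and a regression for the bias is due to \citet{Friedland}. Completing the square is the classical route to linear-quadratic-Gaussian (LQG) control \citep{Astrom}. It was used to reduce regret to estimation by \citet{ZS} and, for an unknown disturbance mean in fully observed discrete-time systems, by \citet{FBa,FBb}. A squared estimation error also appears in the scalar cost formula of \citet[Section~6]{toy}. Proving minimaxity through a sequence of priors is a standard method in statistics \citep[Chapter~5]{LC}. We use no result of \citet{GGFR}. Beyond elementary It\^o calculus, the proof needs only the Kalman--Bucy theorem for a known drift.

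Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:bayes} gives the regret identity and the Bayesian strategy. Section~\ref{sec:agnostic} states the main result, Theorem~\ref{thm:main}, and a supplement on multiplicative regret. Section~\ref{sec:concl} concludes. Appendices~\ref{app:identity}--\ref{app:main} prove the main result, and Appendix~\ref{app:mult} proves the supplement.

\section{Problem Formulation}\label{sec:problem}

The state $\bq$ and the measurement $\by$ take values in $\mathbb{R}^d$ and obey
\begin{equation}\label{eq:dyn}
d\bq=(\ba+\bu)\,dt+d\mf{W},\qquad d\by=\bq\,dt+d\mf{V},\qquad \by(0)=0 .
\end{equation}
The initial state $\bq(0)\sim\mathcal N(0,\Sigma_{\bq_0})$ and the Wiener processes $\mf W$, $\mf V$, with covariances $t\Sigma_W$, $t\Sigma_V$, are independent. Fix $0\le T_0<T$. The control $\bu$ must vanish before time $T_0$, and its cost is
\[
J(\ba)=\E\int_{T_0}^T\big(|\bq|_Q^2+|\bu|_R^2\big)\,dt,\qquad\text{where } |\mf x|_A^2=\mf x^\top A\mf x .
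\]
We assume $\Sigma_W,\Sigma_V,R\succ0$ and $\Sigma_{\bq_0},Q\succeq0$. We exclude $Q=0$, for which $\bu=0$ is optimal for every drift.

By subtracting the effect of its own past actions, the controller recovers the uncontrolled measurement $\by^0(t)=\by(t)-\int_0^t\int_0^s\bu(\tau)\,d\tau\,ds$. Let $(\F_t)$ be the filtration generated by $\by^0$. A \emph{strategy} is a progressively measurable functional $\bu$ of $\by^0$, zero before $T_0$, with $\E\int_0^T|\bu|^2dt<\infty$ for every $\ba$. This is a usual way to make output feedback precise. It includes every finite-cost feedback law in $\by$, linear or not, whose closed loop determines $\by$ causally from $\by^0$; see \citet{GL}.

\subsection{Measures of Performance}

Let $J_o(\ba)$ be the least cost attainable when $\ba$ is known. The \emph{additive} and \emph{multiplicative regrets} of a strategy are
\[
\AR(\ba)=J(\ba)-J_o(\ba),\qquad \MR(\ba)=J(\ba)/J_o(\ba),
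\]
and $\AR^*$, $\MR^*$ denote their suprema over $\ba\in\mathbb R^d$. We consider $\MR$ only when $Q\succ0$, in which case $J_o>0$. An \emph{optimal agnostic strategy} minimizes $\AR^*$, or $\MR^*$. A \emph{Bayesian strategy} for the prior $\mu=\mathcal N(0,\Sigma)$, $\Sigma\succeq0$, minimizes $\int J\,d\mu$, or equivalently $\int\AR\,d\mu$. We write $\beta(\Sigma)$ for the least value of $\int\AR\,d\mu$.

\subsection{Every Prior Bounds the Worst Case from Below}

The following averaging argument is also Theorem~1 of \citet{GGFR}.

\begin{lemma}\label{lem:avg}
Every strategy satisfies $\AR^*\ge\beta(\Sigma)$ and $\MR^*\ge1+\beta(\Sigma)/\int J_o\,d\mu$.
\end{lemma}
\begin{proof}
Integrate $\AR(\ba)\le\AR^*$ and $\AR(\ba)\le(\MR^*-1)J_o(\ba)$ against $\mu$.
\end{proof}

\section{A Bayesian Strategy from the Drift-Free Filter}\label{sec:bayes}

\subsection{Regret as an Estimation Error}

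For a known drift $\ba$, the Kalman filter is
\begin{equation}\label{eq:kalman}
d\hat\bq_\ba=(\ba+\bu)\,dt+K\,(d\by-\hat\bq_\ba\,dt),\qquad \hat\bq_\ba(0)=0,
\end{equation}
where $K=P\Sigma_V^{-1}$, $\dot P=\Sigma_W-P\Sigma_V^{-1}P$ and $P(0)=\Sigma_{\bq_0}$. We use the Kalman--Bucy theorem in the following form \citep{KB,Davis}. The solution $P$ exists on $[0,T]$. If $\bu=0$, then $\hat\bq_\ba(t)=\E[\bq(t)\mid\F_t]$, the error has covariance $P(t)$, and the innovation $\nu(t)=\by(t)-\int_0^t\hat\bq_\ba\,ds$ is an $(\F_t)$-Wiener process with covariance $t\Sigma_V$.

The control gains solve the Riccati equations
\begin{equation}\label{eq:riccati}
-\dot S_{11}=Q-S_{11}R^{-1}S_{11},\quad
-\dot S_{12}=S_{11}-S_{11}R^{-1}S_{12},\quad
-\dot S_{22}=2S_{12}-S_{12}R^{-1}S_{12},
\end{equation}
and vanish at $t=T$. Put $\Omega=(R^{-1/2}QR^{-1/2})^{1/2}$ and $\tau=T-t$. Differentiation shows that the solutions are the positive semidefinite matrices
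\begin{equation}\label{eq:S}
\begin{gathered}
S_{11}=R^{1/2}\,\Omega\tanh(\tau\Omega)\,R^{1/2},\qquad
S_{12}=R^{1/2}\big(I-\sech(\tau\Omega)\big)R^{1/2},\\
S_{22}=R^{1/2}\Big(\int_0^\tau\tanh^2(s\Omega)\,ds\Big)R^{1/2}.
\end{gathered}
\end{equation}
These are the matrix versions of formulas in \citet{toy}.

Let $\mm$ be the filter \eqref{eq:kalman} run on the actual data with $\ba$ replaced by zero, and let $\bz$ be its residual:
\begin{equation}\label{eq:mz}
d\bz=d\by-\mm\,dt,\qquad d\mm=\bu\,dt+K\,d\bz,\qquad \mm(0)=\bz(0)=0 .
\end{equation}
Neither requires knowledge of $\ba$. Since \eqref{eq:kalman} is linear,
\begin{equation}\label{eq:M}
\hat\bq_\ba=\mm+M\ba,\qquad\text{where}\quad \dot M=I-KM,\quad M(0)=0 .
\end{equation}
Finally, set $L=S_{11}M+S_{12}$.

\begin{theorem}\label{thm:identity}
The process $\bz$ generates $(\F_t)$ and satisfies
\begin{equation}\label{eq:reg}
d\bz=M\ba\,dt+d\nu,
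\end{equation}
where the Wiener process $\nu$ depends on neither $\ba$ nor the strategy. The optimal cost for known $\ba$ has the form $J_o(\ba)=\ba^\top X^*\ba+Y^*$. For every strategy,
\begin{equation}\label{eq:identity}
\AR(\ba)=\E\int_{T_0}^T|\mf v-L\ba|_{R^{-1}}^2\,dt,\qquad\text{where}\quad \mf v=-(R\bu+S_{11}\mm).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:identity}.
\end{proof}

Given an adapted, square-integrable estimate $\hat\ba(t)$ of the drift, consider the control
\begin{equation}\label{eq:u}
\bu=-R^{-1}(S_{11}\mm+L\hat\ba)\qquad\text{on }[T_0,T].
\end{equation}
This defines a strategy, because it makes \eqref{eq:mz} a linear equation for $\mm$ driven by $\bz$ and $\hat\ba$. It has $\mf v=L\hat\ba$, so its regret is
\begin{equation}\label{eq:plug}
\AR(\ba)=\E\int_{T_0}^T|\hat\ba-\ba|_\Lambda^2\,dt,\qquad\text{where}\quad\Lambda=L^\top R^{-1}L .
\end{equation}

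\subsection{Gaussian Priors}

For the regression \eqref{eq:reg}, define
\[
\I(t)=\int_0^tM^\top\Sigma_V^{-1}M\,ds,\qquad
\xi(t)=\int_0^tM^\top\Sigma_V^{-1}d\bz,\qquad
B(t)=\big(I+\Sigma\,\I(t)\big)^{-1}.
\]
The matrix $\I$ is the Fisher information. The inverse defining $B$ exists because a product of two positive semidefinite matrices has nonnegative eigenvalues.

\begin{theorem}\label{thm:bayes}
The Bayesian strategy for $\mathcal N(0,\Sigma)$ is \eqref{eq:u} with $\hat\ba=B\Sigma\xi$. Its cost at drift $\ba$ is $\ba^\top X\ba+Y$, where
\begin{equation}\label{eq:XY}
X-X^*=\int_{T_0}^TB^\top\Lambda B\,dt,\qquad
Y-Y^*=\int_{T_0}^T\tr\big(\Lambda\,B\Sigma\,\I\,\Sigma B^\top\big)\,dt .
\end{equation}
In particular,
\begin{equation}\label{eq:beta}
\beta(\Sigma)=\tr\big((X-X^*)\Sigma\big)+Y-Y^* .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bayes}.
\end{proof}

The proof shows that $\hat\ba$ is the posterior mean of $\ba$. By \eqref{eq:M}, the posterior mean of $\bq$ is then $\hat\bq=\mm+M\hat\ba$, and \eqref{eq:u} reads $\bu=-R^{-1}(S_{11}\hat\bq+S_{12}\hat\ba)$. This is the LQG controller of \citet{GGFR}, so $X,Y,X^*,Y^*$ are the cost coefficients denoted by the same letters there.

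\section{Agnostic Control}\label{sec:agnostic}

\subsection{Worst-Case Additive Regret}

We write $\Sigma\to\infty$ to mean that the least eigenvalue of $\Sigma$ tends to infinity. This includes the limit $\Sigma=rI$, $r\to\infty$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $d\ge1$ and $0\le T_0<T$. The matrix $\I(t)$ is invertible for $t>0$, and the quantity
\[
\rho(T_0)=\int_{T_0}^T\tr\big(\Lambda\,\I^{-1}\big)\,dt
\]
has the following properties.
\begin{enumerate}
\item[(a)] For fixed $T$, as $T_0\to0$,
\[
\rho(T_0)=\frac{\kappa}{T_0^2}+O\Big(\frac1{T_0}\Big),\qquad
\kappa=\frac32\tr\big(S_{12}(0)R^{-1}S_{12}(0)\,\Sigma_V\big)>0 .
\]
In particular, $\rho(0)=\infty$.
\item[(b)] As $\Sigma\to\infty$, we have $X-X^*\to0$ and $Y-Y^*\to\rho(T_0)$.
\item[(c)] Every strategy has $\AR^*\ge\rho(T_0)$. If $T_0>0$, the Bayesian strategies converge as $\Sigma\to\infty$ to the strategy \eqref{eq:u} with the least-squares estimate $\hat\ba_\infty=\I^{-1}\xi$. This strategy has $\AR(\ba)=\rho(T_0)$ for every $\ba$, and is therefore an optimal agnostic strategy.
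\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Parts (a) and (b) contain Theorem~5 of \citet{GGFR}, including the case $T_0=0$. They sharpen its logarithmic lower bound to a power law, as the numerical results of that paper suggested. Part (c) is the optimality statement drawn there from the theorem, with $\hat\ba_\infty$ in place of the integral equations.

For comparison, take $d=1$ and $\Sigma_W=\Sigma_V=\Sigma_{\bq_0}=1$. Then $K=1$, $M=1-e^{-t}$ and
\[
B=\frac{2}{2+\Sigma\,(2t-3+4e^{-t}-e^{-2t})}.
\]
The denominator is the one obtained in Appendix~D of \citet{GGFR} by solving the augmented Riccati equation.

\subsection{Worst-Case Multiplicative Regret}

For multiplicative regret, \citet{GGFR} observe that a prior is optimal if it solves
\begin{equation}\label{eq:balance}
X=(Y/Y^*)\,X^*,
\end{equation}
and they solve this equation numerically in scalar examples. The formulas \eqref{eq:XY} recover their criterion and also show that an optimal prior exists. The argument maximizes over a second-moment matrix, as \citet{FBb} do for a different regret problem. It plays no part in the proof of Theorem~\ref{thm:main}.

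\begin{theorem}\label{thm:mult}
Let $Q\succ0$ and $0\le T_0<T$. The function
\[
\lambda(\Sigma)=\frac{\beta(\Sigma)}{\tr(X^*\Sigma)+Y^*}
\]
attains its maximum $\lambda_*$ over $\Sigma\succeq0$ at some $\Sigma_*$. The Bayesian strategy for $\Sigma_*$ minimizes $\MR^*$, with value $1+\lambda_*$. If $\Sigma_*\succ0$, as is always the case for $d=1$, then $\Sigma_*$ solves \eqref{eq:balance}. Conversely, the Bayesian strategy for any solution of \eqref{eq:balance} minimizes $\MR^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mult}.
\end{proof}

\section{Conclusions}\label{sec:concl}

With an unknown additive drift, the least worst-case additive regret is the integral of the inverse Fisher information against a weight determined by the control problem. It is achieved by inserting the least-squares estimate of the drift into the controller for a known drift. The rate $T_0^{-2}$ comes from the sensor: the drift is integrated once to give the state, which is then seen through white noise, so the early information is only of order $t^3$.

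The argument depends on the control having no effect on the information about $\ba$. This fails for the dynamics $dq=(aq+u)\,dt+dW$ studied by \citet{CEFR}, where a comparably short treatment would need another idea.

\appendix

\section{Proof of Theorem \ref{thm:identity}}\label{app:identity}

\begin{proof}
Fix a strategy. By \eqref{eq:dyn} and \eqref{eq:kalman}, the error $\mf e=\bq-\hat\bq_\ba$ and the innovation satisfy
\[
d\mf e=-K\mf e\,dt+d\mf W-K\,d\mf V,\qquad \mf e(0)=\bq(0),\qquad d\nu=\mf e\,dt+d\mf V .
\]
Neither $\ba$ nor $\bu$ appears here. Hence the conclusions of the Kalman--Bucy theorem hold under every strategy: $\mf e(t)$ has conditional mean zero given $\F_t$ and covariance $P(t)$, and $\nu$ is an $(\F_t)$-Wiener process.

By \eqref{eq:M}, $d\nu=d\bz-M\ba\,dt$, which is \eqref{eq:reg}. In particular $\bz$ does not depend on $\bu$. With $\bu=0$, the linear equations \eqref{eq:mz} determine each of $\by^0$ and $\bz$ causally from the other, so the two generate the same filtration.

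Now put
\[
f(t,\mf x)=\mf x^\top S_{11}\mf x+2\mf x^\top S_{12}\ba+\ba^\top S_{22}\ba,\qquad
\mf g=\tfrac12\nabla_{\mf x}f=S_{11}\mf x+S_{12}\ba .
\]
The equations \eqref{eq:riccati} say that $\partial_tf=|\mf g|_{R^{-1}}^2-|\mf x|_Q^2-2\mf g^\top\ba$, and so
\[
\partial_tf+2\mf g^\top(\ba+\bu)+|\mf x|_Q^2+|\bu|_R^2=|R\bu+\mf g|_{R^{-1}}^2 .
\]
Apply It\^o's formula to $f(t,\hat\bq_\ba)$ on $[T_0,T]$, using $d\hat\bq_\ba=(\ba+\bu)\,dt+K\,d\nu$ and $f(T,\cdot)=0$. The stochastic integral has mean zero because $\hat\bq_\ba$ is square integrable. Since $\E|\bq|_Q^2=\E|\hat\bq_\ba|_Q^2+\tr(QP)$, we obtain
\begin{align*}
J(\ba)={}&\E f\big(T_0,\hat\bq_\ba(T_0)\big)+\int_{T_0}^T\tr\big(QP+S_{11}K\Sigma_VK^\top\big)\,dt\\
&+\E\int_{T_0}^T|R\bu+S_{11}\hat\bq_\ba+S_{12}\ba|_{R^{-1}}^2\,dt .
\end{align*}
The first line does not depend on the strategy, because $\hat\bq_\ba(T_0)=T_0\ba+\int_0^{T_0}K\,d\nu$. By \eqref{eq:M}, the second line is the right side of \eqref{eq:identity}. A controller that knows $\ba$ makes it vanish by taking $\hat\ba=\ba$ in \eqref{eq:u}. Thus the first line is $J_o(\ba)$, and \eqref{eq:identity} follows. The first line equals $\ba^\top X^*\ba+Y^*$ with
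\begin{equation}\label{eq:star}
X^*=\big(T_0^2S_{11}+2T_0S_{12}+S_{22}\big)\big|_{t=T_0},\qquad Y^*\ge\int_{T_0}^T\tr(QP)\,dt .
\end{equation}
\end{proof}

\section{Proof of Theorem \ref{thm:bayes}}\label{app:bayes}

\begin{proof}
By \eqref{eq:reg}, $\xi=\I\ba+\eta$, where $\eta(t)=\int_0^tM^\top\Sigma_V^{-1}d\nu$ has mean zero and covariance $\I(t)$. Since $B\Sigma\I=I-B$, the estimate $\hat\ba=B\Sigma\xi$ has error
\begin{equation}\label{eq:err}
\hat\ba-\ba=-B\ba+B\Sigma\eta .
\end{equation}
For fixed $\ba$, substituting \eqref{eq:err} in \eqref{eq:plug} gives \eqref{eq:XY}.

It remains to show that this strategy is the Bayesian one. Let $\ba\sim\mathcal N(0,\Sigma)$ be independent of the noise, and hence of $\nu$. For $s\le t$, equations \eqref{eq:reg} and \eqref{eq:err} give
\[
\E\big[(\hat\ba(t)-\ba)\,\bz(s)^\top\big]=-B(t)\Sigma\int_0^sM^\top d\tau+B(t)\Sigma\int_0^sM^\top d\tau=0 .
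\]
These variables are centered and jointly Gaussian, so $\hat\ba(t)-\ba$ is independent of $\F_t$, and $\hat\ba(t)=\E[\ba\mid\F_t]$. For any strategy, $\mf v(t)$ is $\F_t$-measurable. Therefore
\[
\E|\mf v-L\ba|_{R^{-1}}^2=\E|\mf v-L\hat\ba|_{R^{-1}}^2+\E|\hat\ba-\ba|_\Lambda^2 .
\]
By \eqref{eq:identity}, the average regret is minimized exactly when $\mf v=L\hat\ba$ almost everywhere, which is \eqref{eq:u}. Averaging the regret of this strategy over the prior gives \eqref{eq:beta}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
By \eqref{eq:M}, $M(t)=tI+O(t^2)$, so
\begin{equation}\label{eq:cubic}
\I(t)=\tfrac13t^3\,\Sigma_V^{-1}+O(t^4).
\end{equation}
Since $\I$ is continuous and nondecreasing, there are constants $c,C>0$ such that $ct^3I\preceq\I(t)\preceq Ct^3I$ on $(0,T]$. In particular, $\I(t)$ is invertible there.

\smallskip
(a) We have $\Lambda(t)=S_{12}(0)R^{-1}S_{12}(0)+O(t)$. With \eqref{eq:cubic}, this gives $\tr(\Lambda\I^{-1})=2\kappa t^{-3}+O(t^{-2})$, and we integrate from $T_0$ to $T$. Since $Q\neq0$, formula \eqref{eq:S} shows that $S_{12}(0)\ne0$, so $\kappa>0$.

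\smallskip
(b) Let $r$ be the least eigenvalue of $\Sigma$. For $t>0$ we have $B=\I^{-1}(\I^{-1}+\Sigma)^{-1}$, so in operator norm
\begin{equation}\label{eq:Bbound}
\|B(t)\|\le\frac{1}{ct^3}\cdot\frac{1}{(Ct^3)^{-1}+r}=\frac{C/c}{1+Crt^3}.
\end{equation}
Thus $B$ is uniformly bounded, and $B\to0$ uniformly on compact subsets of $(0,T]$ as $r\to\infty$. By \eqref{eq:XY} and dominated convergence, $X-X^*\to0$, also when $T_0=0$. Next, $B\Sigma=(I-B)\I^{-1}$ gives
\[
Y-Y^*=\int_{T_0}^T\tr\big(\Lambda\,(I-B)\,\I^{-1}(I-B)^\top\big)\,dt .
\]
The integrand is nonnegative and tends to $\tr(\Lambda\I^{-1})$. If $T_0>0$, the convergence is uniform, so $Y-Y^*\to\rho(T_0)$. If $T_0=0$, Fatou's lemma gives $Y-Y^*\to\infty=\rho(0)$.

\smallskip
(c) Since $X-X^*\succeq0$, Lemma~\ref{lem:avg} and \eqref{eq:beta} show that every strategy has $\AR^*\ge\beta(\Sigma)\ge Y-Y^*$. Letting $\Sigma\to\infty$ gives $\AR^*\ge\rho(T_0)$.

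Let $T_0>0$. Along each observation path, $\hat\ba=(I-B)\hat\ba_\infty$ tends to $\hat\ba_\infty$ uniformly on $[T_0,T]$. The controls converge in the same sense, because \eqref{eq:mz} and \eqref{eq:u} are linear equations. Finally, $\hat\ba_\infty-\ba=\I^{-1}\eta$ has mean zero and covariance $\I^{-1}$ for every $\ba$. By \eqref{eq:plug}, the limiting strategy has $\AR(\ba)=\rho(T_0)$.
\end{proof}

\section{Proof of Theorem \ref{thm:mult}}\label{app:mult}

\begin{proof}
Since $Q\succ0$, formulas \eqref{eq:S} and \eqref{eq:star} give $X^*\succ0$. They also give $Y^*>0$, because $\dot P=\Sigma_W\neq0$ wherever $P=0$. From \eqref{eq:XY}, \eqref{eq:beta} and $B\Sigma(I+\I\Sigma)B^\top=B\Sigma$, we get
\[
\beta(\Sigma)=\int_{T_0}^T\tr(\Lambda B\Sigma)\,dt .
\]
By \eqref{eq:Bbound} and $B\Sigma=(I-B)\I^{-1}$, the norm $\|B\Sigma\|$ is at most a constant times $\min(\|\Sigma\|,t^{-3})$. Dominated convergence gives $\beta(\Sigma)=o(\|\Sigma\|)$ as $\|\Sigma\|\to\infty$. So the continuous nonnegative function $\lambda$ tends to zero at infinity and attains its maximum. By Lemma~\ref{lem:avg}, every strategy has $\MR^*\ge1+\lambda_*$.

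The derivative of $B\Sigma$ with respect to $\Sigma$ in a direction $D$ is $BD(I-\I B\Sigma)=BDB^\top$. Hence the derivative of $\beta$ in that direction is $\tr((X-X^*)D)$. Evaluate $X$ and $Y$ at $\Sigma_*$, and put $N=X-(1+\lambda_*)X^*$. The function
\[
h(\Sigma)=\beta(\Sigma)-\lambda_*\big(\tr(X^*\Sigma)+Y^*\big)
\]
is nonpositive for $\Sigma\succeq0$, vanishes at $\Sigma_*$, and has directional derivative $\tr(ND)$ there. The directions $D=\ba\ba^\top$ give $N\preceq0$, and the directions $D=\pm\Sigma_*$ give $\tr(N\Sigma_*)=0$. By \eqref{eq:beta}, the equation $h(\Sigma_*)=0$ now reads $Y=(1+\lambda_*)Y^*$. Therefore $\ba^\top X\ba+Y\le(1+\lambda_*)J_o(\ba)$ for all $\ba$, which proves optimality.

If $\Sigma_*\succ0$, then $N\preceq0$ and $\tr(N\Sigma_*)=0$ force $N=0$, which gives \eqref{eq:balance}. When $d=1$, we have $M\ge0$ and $S_{12}>0$ on $[0,T)$, so $\Lambda>0$ there. Thus $\lambda(\Sigma)>0=\lambda(0)$ for all $\Sigma>0$, and $\Sigma_*>0$.

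Conversely, if $\Sigma$ solves \eqref{eq:balance}, its Bayesian strategy has constant multiplicative regret. Averaging over the prior shows that this constant is $1+\lambda(\Sigma)$, which by Lemma~\ref{lem:avg} is a lower bound for the $\MR^*$ of every strategy.
\end{proof}

\end{document}
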